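# Sequential Divide and Conquer: The Optimal Running Time for Change Point Localization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the time needed to locate multiple change points in a high-dimensional Gaussian mean with a prescribed accuracy. The answer is sharp jointly in the sample size, dimension, sparsity, spacing, number of changes, confidence and accuracy, for every minimal jump size up to the noise level. It is attained by a new procedure, Sequential Divide and Conquer (SDC), and no adaptive randomized algorithm reads fewer entries, up to a constant factor. For sub-Gaussian noise, SDC reaches the minimax localization rate of the DCDP method of Li, Wang and Rinaldo under a weaker signal condition. It allows an unbounded number of changes, and it replaces almost linear time by sublinear time.

## 1 Introduction

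Finding the times at which the distribution of a sequence changes is a classical statistical problem. When the sequence is long and has many coordinates, computing time matters as much as statistical error. This paper finds the exact trade-off between the two in the sparse mean model.

We observe $X_t=\mu_t+\xi_t\in\mathbb R^p$ for $t\in[n]$, with noise level $\sigma$. The mean changes right after unknown times $\eta_1<\dots<\eta_K$, by jumps $\delta_k=\mu_{\eta_k+1}-\mu_{\eta_k}$. All segments have length at least $\Delta$. Each jump has at most $s$ nonzero entries and Euclidean norm at least $\kappa$, and $K\le\bar K$. An increasing list of estimates is *$\epsilon$-accurate* if
$$\widehat K=K\quad\text{and}\quad\max_{k\in[K]}|\widehat\eta_k-\eta_k|\le\epsilon .$$

Li et al. (2023) introduced Divide and Conquer Dynamic Programming (DCDP). In this model they assume that $K$ is bounded, the means are sparse, the jumps are comparable, and $\Delta\kappa^2\ge\mathcal B_n\sigma^2s^2\log^3(p\vee n)$ with $\mathcal B_n\to\infty$. They prove that DCDP has error $O(\sigma^2\kappa^{-2}\log(e/\alpha))$ with probability $1-(\alpha\vee n^{-1})$. Its running time is of order $n^2\Delta^{-1}\log^2 n$ times a function of $p$, which is almost linear when $\Delta\asymp n$. The error is minimax optimal, so the room for improvement lies in the running time and the assumptions.

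We weaken the assumptions and find the best possible running time. Put
$$L=\log\frac{\bar K}{\alpha},\qquad \tau=1\vee\frac{\sigma^2}{\kappa^2},\qquad m=\frac{s\sigma^2L}{\epsilon\kappa^2},\qquad \Theta=\frac sm\wedge\frac mL .$$
For Gaussian noise and $\kappa\le\sigma$, we show that the time needed to be $\epsilon$-accurate with probability $1-\alpha$ has exact order
$$T(\epsilon)=\underbrace{\tau\,\frac n\Delta\,pL\log\Big(2+\frac sL\Big)}_{T_0}+\underbrace{\tau\bar K\frac{pm}{\log(2+\Theta)}}_{T_1}+\underbrace{\tau\bar Ks\log\frac\Delta\epsilon}_{T_2}.\tag{1}$$
This holds for all $\epsilon$ from the minimax rate up to $\Delta/4$. The three terms are the costs of finding the changes, learning enough of their directions, and searching for their positions. For example, suppose $\bar K$ and $\alpha$ are fixed, $\Delta\asymp n$ and $\kappa\asymp\sigma$. Then the minimax rate costs time of order $s(p+\log n)$, although the data contain $np$ entries.

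**Structure of the paper.** After a review of related work, Section 2 presents SDC. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. All proofs are in the appendix.

**Relevant literature.** Wang and Samworth (2018) and Kaul et al. (2021) locate a high-dimensional mean change by projecting on an estimated direction. Pilliat et al. (2023) and Moen et al. (2024) detect multiple changes under optimal signal conditions, and Maeng et al. (2026) give a recent sparsity-adaptive method. All of these read the whole data matrix. Optimistic search (Kovács et al., 2024) evaluates a gain function only logarithmically often, but that function is built from sums over all the data.

The closest work on reading less data concerns scalar signals. Lu et al. (2017) attain the optimal rate in time close to $n^{1/k}$ with $k$ sampling stages. Graf and Thuot (2026) give bounds that match up to logarithmic factors in a bandit model, and they also separate the costs of detection and localization.

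For vectors, Castro (2014), Saad et al. (2023) and Graf et al. (2025) study how to find an informative coordinate by adaptive queries. The last paper clusters items with a budget that balances finding one coordinate against using it, up to polylogarithmic factors. In these models a query can be repeated with fresh noise. In a stored data set it cannot, so fine localization needs many coordinates. This is the source of $T_1$.

SDC borrows several ideas. Discarding coordinates sequentially comes from Haupt et al. (2011) and Malloy and Nowak (2014). Spreading effort over scales is Levin's work investment strategy (see Goldreich, 2014), and related subsampling appears in the three papers just cited. Our search is the backtracking walk of Feige et al. (1994), run on two interleaved grids as in Geissmann et al. (2019). To our knowledge, the characterization (1), the screening method that attains $T_1$, and the sharp lower bounds $T_0$ and $T_1$ are new.

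**Notation.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The letters $c,C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute. Reading one entry, performing one arithmetic operation and drawing one uniform variable each take unit time. KL is the Kullback–Leibler divergence.

## 2 Methodology

We rescale so that $\sigma=1$. Let $w=\lfloor\Delta/8\rfloor$ and $M=\lfloor n/w\rfloor$, and call $I_i=((i-1)w,iw]$ the $i$-th *cell*. The trivial case $\Delta<8$ is handled in Appendix A.

The basic operation is a *probe*, which compares one coordinate in two cells. Let $\bar Z_u$ be the mean of the first $u$ entries in the right cell minus that in the left cell. A probe with resolution $V$ and depth $R$ sets
$$a=\frac{\kappa}{4\sqrt V},\qquad r=\Big\lceil\frac{256(V+4L)}{\kappa^2}\Big\rceil .$$
In round $l=1,2,\dots$ it computes $\bar Z_{lr}$. It *dies* if $|\bar Z_{lr}|<a(1+l^{-1/4})$. Otherwise it *survives* if $lr\ge R$, and goes on to the next round if $lr<R$.

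For real $1\le\nu\le s'\le s$, the routine $\mathrm{Sweep}(s',\nu,R)$ probes coordinates $1,\dots,p$ in turn at depth $R$. It draws independent uniform variables $U_j$ on $(0,1)$ and uses the resolutions
$$V_j=2s'\ \text{ if }U_j\le\nu/s',\qquad V_j=2s'\wedge(64L/U_j)\ \text{ otherwise}.$$

**Algorithm 1 (the divide step).** Let $D=\log(30p^2M/\alpha)$ and $R=512sD/\kappa^2$.

1. For $6\le i\le M-5$, run $\mathrm{Sweep}(s,1,R)$ on $I_{i\pm1}$. Put $\bar r=1+256(\mathbb EV_1+4L)/\kappa^2$. Stop the sweep and raise an *alarm* at $i$ as soon as a probe survives, or the differences read after the first rounds number more than $p\bar r+R$ in total.
2. From left to right, retain each alarm that is more than 2 away from the last retained one. A retained index $i$ gives the preliminary estimate $iw$.

The remaining routines act at a retained index $i$. The first learns a sparse score that changes sign at the change point.

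**Algorithm 2 ($\mathrm{Train}(s',\nu)$).** Let $\Gamma=2+\log(p/s')+3L/\nu$, $\gamma^2=\kappa^2\nu/(32s')$ and $r'=\lceil4000(\nu+L)/\gamma^2\rceil$.

1. Run $\mathrm{Sweep}(s',\nu,512s'\Gamma/\kappa^2)$ on $I_{i\pm3}$, stopping once $\lceil24\nu\rceil$ probes have survived. Let $\widehat S$ be the set of survivors.
2. Let $\widehat\delta$ be the mean of $r'$ differences from $I_{i\pm4}$ on $\widehat S$, and zero elsewhere. If $\|\widehat\delta\|_2<3\gamma/4$, return *fail*.
3. Let $u=\widehat\delta/\|\widehat\delta\|_2$, and let $\widehat c$ be the mean of $\langle u,X_t\rangle$ over $r'$ rows from each of $I_{i\pm5}$. Return the score $Y_t=\langle u,X_t\rangle-\widehat c$.

The routine $\mathrm{Search}(\epsilon)$ looks for the sign change of the score in $I_{i-1}\cup I_i\cup I_{i+1}$. It is specified in Lemma C.3.

The next routine decides on which side of the change a short block lies. It inspects the block first, and then learns only those coordinates on which the block looks extreme. Let $g=\log\Theta$, $f=\mathbb P(|N(0,1)|\ge\sqrt g)$ and $\ell_q=2^q\lfloor\epsilon/2\rfloor$. The constants $C_1,C_2,\Theta_0$ are absolute and sufficiently large.

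**Algorithm 3 (Vote on a block of length $\ell_q$).** Let $\omega=g\ell_q\kappa^2/6$ and $\beta=C_1(q+1)L/(f\omega)$.

1. Sample each coordinate independently with probability $\beta$. For sampled $j$ compute $z_j=\sqrt{2\ell_q/3}\,\{\bar X_j-(\bar X_j^-+\bar X_j^+)/2\}$. Here $\bar X$ is the block mean, and $\bar X^\pm$ are means of $\ell_q$ rows of $I_{i\pm5}$.
2. If $|z_j|\ge\sqrt g$, probe $j$ on $I_{i\pm3}$ with resolution $2s$ and depth $512s\log(2p/s)/\kappa^2$. If it survives, let $\widehat\delta_j$ be the mean of $r$ differences from $I_{i\pm4}$. Abandon the vote, with an arbitrary answer, once this step has used $C_2\beta fps\tau$ differences in total.
3. Answer *after* if $\sum_j\widehat\delta_j\,\mathrm{sign}(z_j)>0$, summing over the survivors. Otherwise answer *before*.

**Algorithm 4 (the conquer step).** Let $A=2^{13}$. The *plain version* runs $\mathrm{Train}(s,1\vee Am)$ and then $\mathrm{Search}(\epsilon)$. The *screened version* is used when the noise is standard Gaussian, $\kappa\le1$ and $\Theta\ge\Theta_0$:

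1. Run $\mathrm{Train}(s/g,Am/g)$. Unless it fails, return the output of $\mathrm{Search}(\epsilon)$.
2. Otherwise run $\mathrm{Train}(s,Am/g)$ and $\mathrm{Search}(g\epsilon)$, with output $\check\eta$. Let $q^*$ be minimal with $\ell_{q^*}\ge2g\epsilon$. Take as *bracket* two adjacent blocks of the grid $\ell_{q^*}\mathbb Z$ that cover the integers within $g\epsilon$ of $\check\eta$.
3. For $q=q^*-1,\dots,0$, cut the bracket into blocks $B_1,\dots,B_4$ of length $\ell_q$ and vote on $B_2$ and $B_3$. Keep $B_1\cup B_2$ if $B_2$ is voted *after*. Keep $B_2\cup B_3$ if only $B_3$ is. Otherwise keep $B_3\cup B_4$.
4. Return any point of the last bracket.

If a call $\mathrm{Train}(s,\cdot)$ fails, the preliminary estimate is returned. SDC is Algorithm 1 followed by Algorithm 4 at every retained index.

**Remark 2.1 (Tuning).** SDC takes bounds $\Delta,\kappa,s,\sigma$ as inputs, and the theoretical tuning of DCDP depends on the same quantities. The choice $\bar K=\lfloor n/\Delta\rfloor$ is always valid.

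## 3 Main Results

We first analyze the two steps of SDC. We then show that no algorithm is faster by more than a constant factor.

**Assumption 3.1 (Mean model).** Let $s\le p$, $\Delta$ and $\bar K\le n/\Delta$ be positive integers, and let $0<\alpha\le1/100$.

**(a)** The entries $\xi_{tj}$ are independent, and $\mathbb Ee^{\lambda\xi_{tj}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**(b)** We have $K\le\bar K$, and all $K+1$ segments have length at least $\Delta$. Each jump satisfies $\|\delta_k\|_0\le s$ and $\|\delta_k\|_2\ge\kappa$.

The means need not be sparse, and the jumps may have very different sizes.

### 3.1 Upper bounds

**Theorem 3.2.** *Let Assumption 3.1 hold, and let*
$$\Delta\kappa^2\ge C_0\,\sigma^2s\log\frac{pn}{\Delta\alpha}\tag{2}$$
*for a large absolute constant $C_0$. Then the divide step is $(\Delta/8)$-accurate with probability at least $1-\alpha$. Its expected running time is at most $CT_0$.*

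The proof is in Appendix B. The conquer step reaches any accuracy down to the minimax rate, with no further signal condition.

**Theorem 3.3.** *Let Assumption 3.1 and (2) hold, and let $A\sigma^2L/\kappa^2\le\epsilon\le\Delta/4$. Then SDC is $\epsilon$-accurate with probability at least $1-\alpha$. Its expected running time is at most*
$$C\,(T_0+\tau\bar Kpm+T_2).$$
*If the noise is $N(0,\sigma^2)$ and $\kappa\le\sigma$, the expected running time is at most $CT(\epsilon)$.*

The proof is in Appendix C.

**Remark 3.4 (Comparison with DCDP).** Take $\epsilon=A\sigma^2L/\kappa^2$. For bounded $\bar K$ this is the error bound of Li et al. (2023), whose $s$-sparse means have $2s$-sparse jumps. For many changes, the factor $\log\bar K$ is unavoidable (Verzelen et al., 2023).

When $\alpha\ge1/n$, condition (2) replaces their $\mathcal B_ns^2\log^3(p\vee n)$ by at most $Cs\log(p\vee n)$. Such a weakening is the one they ask for in their discussion. For $\kappa\le\sigma$, the running time divided by $np$ is at most $C\tau\{s+L+\log(\Delta/\tau)\}/\Delta$. This tends to zero even under the condition $\Delta\kappa^2\ge\mathcal B_n\sigma^2s\log(p\vee n)$ that they use for consistency alone.

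### 3.2 Lower bound

An algorithm may be randomized, and may choose each entry to read from everything it has seen. We charge it only for reading.

**Theorem 3.5.** *Let the noise be $N(0,\sigma^2)$, and let $\kappa\le\sigma$, $2\le\bar K\le n/(2\Delta)$ and $\tau L\le\epsilon\le\Delta/4$. Call a mean sequence admissible if it satisfies Assumption 3.1, $\max_t\|\mu_t\|_0\le s$ and $\max_k\|\delta_k\|_2\le2\kappa$. Suppose an algorithm is $\epsilon$-accurate with probability at least $1-\alpha$ for every admissible mean. Then, for some admissible mean, it reads at least $cT(\epsilon)$ entries in expectation.*

The proof is in Appendix D. Admissible means are sparse and have comparable jumps, so the bound applies within the model of Li et al. (2023).

**Remark 3.6 (Optimality).** In their common range, Theorems 3.3 and 3.5 show that the optimal time and the optimal number of entries read are both of order $T(\epsilon)$. At the minimax accuracy we have $\Theta\le A$, so the plain version is optimal over the whole sub-Gaussian class. The cost is then of order
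$$\frac{\sigma^2}{\kappa^2}\Big\{\frac n\Delta\,pL\log\Big(2+\frac sL\Big)+\bar Ks\Big(p+\log\frac{\Delta\kappa^2}{\sigma^2}\Big)\Big\}.$$
The factor $\log(2+s/L)$ is the price of not knowing how many coordinates carry a jump. The divisor $\log(2+\Theta)$ in (1) is the largest possible gain from choosing which coordinates to learn after seeing the rows near the change.

## 4 Discussion

We have identified the optimal running time for localizing sparse mean changes at every accuracy. The results are theoretical, and we have not optimized the constants.

Three limitations remain. First, we treat the mean model only, whereas DCDP also covers regression and graphical models. Second, for dense jumps (2) is stronger than the detection boundary of Pilliat et al. (2023), and we do not know the optimal time between the two conditions. Third, the lower bound needs $\kappa\le\sigma$, and the screening gain is proved only for Gaussian noise of known variance.

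# Appendix

The appendix has four parts, and $\sigma=1$ throughout.

1. Appendix A analyzes probes and sweeps.
2. Appendix B proves Theorem 3.2.
3. Appendix C proves Theorem 3.3.
4. Appendix D proves Theorem 3.5.

## A Fundamental lemmas

**Short segments.** If $\Delta<8$, SDC reports every $t$ with $\|X_{t+1}-X_t\|_\infty\ge\kappa/(2\sqrt s)$. Since $\|\delta_k\|_\infty\ge\kappa/\sqrt s$, this is exact except with probability $2npe^{-\kappa^2/(16s)}$, which is at most $\alpha$ by (2). The time is $O(np)=O(T_0)$.

In Appendices A to C we therefore assume $\Delta\ge8$, so $w\ge\Delta/16$ and $M\le16n/\Delta$. A probe uses at most $r\vee2R$ rows of a cell. In every call, this number and $r'$ are at most $\lceil Cs\log(pn/(\Delta\alpha))/\kappa^2\rceil\le w$ by (2). So the cells never run out of data.

**Concentration.** Suppose that the mean is constant on each of the two cells compared, with difference $d$ in the probed coordinate. Then $\exp\{\lambda u(\bar Z_u-d)-\lambda^2u\}$ is a supermartingale in $u$. Ville's inequality with $\lambda=\pm y/2$ gives
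$$\mathbb P\Big(\sup_{u\ge u_0}|\bar Z_u-d|\ge y\Big)\le2e^{-u_0y^2/4}.\tag{3}$$

**Lemma A.1 (One probe).** *Let $N$ be the number of differences that the probe reads.*

**a.** *If $d=0$, then $\mathbb Ee^{\lambda(N-r)}\le1+\lambda r$ for $0\le\lambda\le a^2/8$. In particular $\mathbb EN\le2r$.*

**b.** *If $|d|\le a/2$, the probe survives with probability at most $2e^{-Ra^2/16}$.*

**c.** *If $x=d^2/\kappa^2\ge1/V$, the probe dies with probability at most $\frac12e^{-64Lx}$.*

**d.** *For every $d$, $\mathbb E[N\mathbf 1\{\text{it dies}\}]\le Cr$.*

*Proof.* Note that $ra^2\ge16$. If $d=0$, then (3) gives $\mathbb P(N>lr)\le2e^{-lra^2/4}$. Hence
$$\mathbb Ee^{\lambda(N-r)}-1\le\sum_{l\ge1}\lambda re^{\lambda rl}\,\mathbb P(N>lr)\le2\lambda r\sum_{l\ge1}e^{-2l}\le\lambda r .$$
This proves **a**. Part **b** is (3) with $y=a/2$.

In **c** we have $|d|\ge4a$, so death requires a deviation of at least $|d|/2$. By (3) this has probability at most $2e^{-rd^2/16}\le2e^{-16Vx-64Lx}$.

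For **d**, let $l\ge2$ and $l'=\lfloor l/2\rfloor$. Death in round $l$ implies $|\bar Z_{l'r}|-|\bar Z_{lr}|\ge(2^{1/4}-1)al^{-1/4}$. One of these two means then deviates from $d$ by at least $cal^{-1/4}$. By (3), death in round $l$ has probability at most $2e^{-c\sqrt l}$. Finally $\sum_lle^{-c\sqrt l}<\infty$. ∎

Now let the two cells have mean difference $\delta$. Put
$$x_j=\delta_j^2/\kappa^2,\qquad\mathcal E(s')=\sum_jx_j\mathbf 1\{x_j\ge1/(2s')\}.$$
Every jump in Assumption 3.1 has $\mathcal E(s)\ge1/2$, because the omitted coordinates contribute at most $1/2$. Integrating the tail of $V_j$ gives
$$\mathbb EV_j\le2\nu+CL\log(2+s/L),\qquad\mathbb EV_j^2\le4s'(\nu+64L).\tag{4}$$

**Lemma A.2 (One sweep).** *Suppose $\mathcal E(s')\ge1/4$ and all probes of $\mathrm{Sweep}(s',\nu,R)$ are run to the end. With probability at least $1-e^{-2L}$, the sum of $x_j$ over the survivors exceeds $\nu/(32s')$.*

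*Proof.* Let $\chi_j$ indicate survival. These variables are independent. Put $\theta=64Ls'/\nu$, fix $j$ with $x_j\ge1/(2s')$, and write $u=64Lx_j$. We claim that $\mathbb Ee^{-\theta x_j\chi_j}\le e^{-u/4}$.

If $u\ge1$, then $V_j\ge1/x_j$ always. By Lemma A.1c and $\theta x_j\ge u$, the expectation is at most $\frac32e^{-u}\le e^{-u/4}$.

If $u<1$, then $\mathbb P(V_j\ge1/x_j)\ge u\vee(\nu/s')$. By Lemma A.1c,
$$1-\mathbb Ee^{-\theta x_j\chi_j}=\mathbb E\chi_j\,(1-e^{-us'/\nu})\ge\tfrac12\Big(u\vee\frac\nu{s'}\Big)\cdot\tfrac12\Big(1\wedge\frac{us'}\nu\Big)=\frac u4 .$$

The claim gives $\mathbb E\exp(-\theta\sum_jx_j\chi_j)\le e^{-16L\mathcal E(s')}\le e^{-4L}$. Since $\theta\nu/(32s')=2L$, Markov's inequality finishes the proof. ∎

## B The divide step

*Proof of Theorem 3.2.* Let $I_{i_k}$ be the cell containing $\eta_k$. Then $i_1\ge8$, $i_{k+1}-i_k\ge8$ and $i_K\le M-7$. Call $i$ *near* if $|i-i_k|\le1$ for some $k$, and *far* otherwise.

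**Step 1: false alarms.** If $i$ is far, the mean is constant on $I_{i-1}\cup I_i\cup I_{i+1}$. Every probe has $a^2\ge\kappa^2/(32s)$. By Lemma A.1b, some probe survives with probability at most $2pe^{-D}$.

Take $\lambda=\kappa^2/(256s)$. By Lemma A.1a and independence, the budget is exceeded with probability at most $e^{-\lambda(p\bar r+R)}(1+\lambda\bar r)^p\le e^{-2D}$. So for far $i$,
$$\mathbb P(\text{alarm at }i)\le3pe^{-D}=\frac{\alpha}{10pM}.\tag{5}$$

**Step 2: missed changes.** The cells $I_{i_k\pm1}$ have constant means with difference $\delta_k$. If there is no alarm at $i_k$, then all $p$ probes died. By Lemma A.2 this has probability at most $e^{-2L}$. Note that $Ke^{-2L}\le\alpha/100$.

So outside an event of probability $0.11\alpha$, every $i_k$ is an alarm and every alarm is near. Exactly one index is then retained for each $k$, namely $i_k-1$ or $i_k$. The error is at most $w\le\Delta/8$.

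**Step 3: time.** By (4), $\bar r\lesssim\tau L\log(2+s/L)$. A far index costs $O(p\bar r)$ in expectation, by Lemma A.1a. Because of the budget, a near index costs $O(p\bar r+\tau sD)$ in expectation, whatever its cells contain. The total is $O(T_0+\tau\bar KsD)$.

It remains to absorb the second term. We have $D\lesssim\log p+\log(M/\bar K)+L$, and
$$s\log p\le p+p\log s\lesssim pL\log(2+s/L),\qquad\bar Ks\log(M/\bar K)\le Mp .$$
Since $\bar K\le n/\Delta$, it follows that $\tau\bar KsD\lesssim T_0$. ∎

## C The conquer step

**Proposition C.1.** *Fix $i$ with $|i-i_k|\le1$, and run Algorithm 4 at $i$ whether or not $i$ was retained. Its output is within $\epsilon$ of $\eta_k$ with probability at least $1-25e^{-2L}$. Its expected time is at most*
$$C\tau\{pL\log(2+s/L)+pm'+s\log(\Delta/\epsilon)\},$$
*where $m'=m$ in the plain version and $m'=m/g$ in the screened version.*

*Proof of Theorem 3.3.* Apply Proposition C.1 to all $3K$ near indices. This union bound needs no independence between the two steps. With Appendix B, the failure probability is at most $0.11\alpha+75Ke^{-2L}\le\alpha$.

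The expected time spent at near indices is at most $3\bar K$ times the bound in Proposition C.1. On any data, Algorithm 4 takes time at most $C\tau\{p^2L+s\log(\Delta/\epsilon)\}$. Indeed, a probe in Train costs $O(\tau pL)$, Search has a deterministic cost, and the votes cost $O(pg\epsilon+\tau pm)=O(\tau ps)$ by their caps and (6) below. So by (5), far indices add at most $C\tau\{pL+s\log(\Delta/\epsilon)\}$ in expectation.

This gives both time bounds when $\Theta\ge\Theta_0$. When $\Theta<\Theta_0$, the plain version already runs in time $O(T(\epsilon))$. ∎

### C.1 Technical lemmas

Fix $i$ as in Proposition C.1, and write $\eta=\eta_k$ and $\delta=\delta_k$. The cells $I_{i-5},\dots,I_{i+5}$ contain no other change point, and $\eta\in I:=I_{i-1}\cup I_i\cup I_{i+1}$. Train does not read $I$, so given its output the scores $Y_t$, $t\in I$, are independent. Call the score *$\rho$-valid* if, given that output, some $\lambda>0$ satisfies
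$$\mathbb Ee^{\lambda Y_t}\le e^{-\rho}\ \ (t\le\eta),\qquad\mathbb Ee^{-\lambda Y_t}\le e^{-\rho}\ \ (t>\eta).$$

**Lemma C.2 (Training).** *Let $\rho=\kappa^2\nu/(2^{12}s')$. With probability at least $1-4e^{-2L}$, the following two statements hold. Any score returned by $\mathrm{Train}(s',\nu)$ is $\rho$-valid. If $\mathcal E(s')\ge1/4$, a score is returned. The expected time is $O(\tau p\{\nu+L\log(2+s/L)\})$, and evaluating one $Y_t$ costs $O(\nu)$.*

*Proof.* **Step 1: validity.** Condition on $\widehat S$, which has at most $25\nu$ elements. By (3), the errors $e_j=\widehat\delta_j-\delta_j$ on $\widehat S$ satisfy $\mathbb Ee^{r'e_j^2/8}\le3$. They are independent, so
$$\mathbb P(\|\widehat\delta-\delta_{\widehat S}\|_2>\gamma/4)\le3^{25\nu}e^{-r'\gamma^2/128}\le e^{-2L}.$$
Off this event, a returned direction has $\langle u,\delta\rangle\ge\|\widehat\delta\|_2-\gamma/4\ge\gamma/2$.

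Given $u$, the value $\widehat c$ is within $\gamma/8$ of $\langle u,\mu_\eta+\delta/2\rangle$, except with probability $2e^{-r'\gamma^2/64}\le e^{-2L}$. Then $\mathbb EY_t\le-\gamma/8$ for $t\le\eta$, and $\mathbb EY_t\ge\gamma/8$ for $t>\eta$. As $Y_t$ has variance proxy 1, the choice $\lambda=\gamma/8$ gives the exponent $\gamma^2/128=\rho$.

**Step 2: success.** Suppose $\mathcal E(s')\ge1/4$. By Step 1, it suffices to show that $\|\delta_{\widehat S}\|_2\ge\gamma$ except with probability $2e^{-2L}$.

Call $j$ *weak* if $x_j\le1/(128s')$. Then $|\delta_j|\le a/2$ at every resolution. For $y\ge1$ we have $e^{-\Gamma y}\le e^{-\Gamma}/y^2$, because $\Gamma\ge2$. By Lemma A.1b and (4), the expected number of weak survivors in a full sweep is at most
$$2p\,\mathbb Ee^{-2s'\Gamma/V_1}\le2pe^{-\Gamma}\frac{\nu+64L}{s'}=2e^{-2}(\nu+64L)e^{-3L/\nu}\le7\nu e^{-2L/\nu}.$$
A sum of independent indicators with mean at most $b_0$ reaches $y\ge b_0$ with probability at most $(eb_0/y)^y$. So there are fewer than $20\nu$ weak survivors, except with probability $e^{-2L}$.

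If the sweep stops early, $\widehat S$ then has at least $4\nu$ coordinates that are not weak. This gives $\|\delta_{\widehat S}\|_2^2\ge\gamma^2$. Otherwise $\widehat S$ contains all survivors, and the event in Lemma A.2 gives the same bound.

**Step 3: time.** By Lemma A.1d and (4), the probes that die cost $O(\tau p\{\nu+L\log(2+s/L)\})$ in expectation. Since $s'\log(p/s')\le p$, each survivor costs $O(\tau(p+sL/\nu))$, including its share of steps 2 and 3 of Algorithm 2. There are at most $25\nu$ survivors. ∎

**Lemma C.3 (Search).** *Given $\rho$ and $\epsilon\ge2L/\rho$, there is a routine $\mathrm{Search}(\epsilon)$ that always uses $O(\lceil1/\rho\rceil\{\log(2+\Delta/\epsilon)+L\})$ score evaluations and other operations. If the score is $\rho$-valid, its output is within $\epsilon$ of $\eta$ with probability at least $1-4e^{-2L}$.*

*Proof.* Put
$$b=\lceil6/\rho\rceil,\quad H=\lceil\log_2(2+6\Delta/\epsilon)\rceil,\quad S=2H+4\lceil L\rceil,\quad W=Sb\vee\lfloor\epsilon/3\rfloor .$$
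Set $Y_t=-\infty$ to the left of $I$ and $Y_t=+\infty$ to its right. Cut the integers into bins of length $W$, with bin 1 starting where $I$ starts. As $W\ge\epsilon/6$, fewer than $2^H$ bins meet $I$.

Split the first $Sb$ scores of each bin into $S$ *packets* of size $b$. Let bin $k^*$ contain $\eta$. In any other bin, a packet sum has the correct sign except with probability $e^{-6}$. Correct means negative to the left of $k^*$ and positive to its right.

**Step 1: two walks.** For each $e\in\{0,1\}$, identify $y\in\{0,\dots,2^H\}$ with bin $2y-e$. Take the tree of dyadic subintervals of $[0,2^H]$, and attach below each unit interval an infinite chain of copies of it. Start at the root and make $S$ moves.

At move $l$, sum the $l$-th packet at each endpoint of the current interval. Do the same at its midpoint, unless it is a unit interval. If the left sum is not negative or the right sum is not positive, go to the parent. Otherwise go to the child indicated by the midpoint, or to the next copy.

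Consider the value of $e$ whose bins avoid $k^*$. Exactly one unit interval $[y^*,y^*+1]$ has its two bins on either side of $k^*$. Take its $S$-th copy as the target, at initial distance $H+S$. A move in which all signs are correct lowers the distance by one, and any other move raises it by at most one. So with $F$ faulty moves, the final distance is at most $H+2F$.

Each move uses fresh packets, so it is faulty with conditional probability at most $3e^{-6}$. Hence
$$\mathbb P(F>S/4)\le2^S(3e^{-6})^{S/4}\le e^{-S/2}\le e^{-2L}.$$
If $F\le S/4$, the final distance is at most $S$. The walk then ends at $[y^*,y^*+1]$ or at one of its copies.

**Step 2: verification.** A walk that ends at a unit interval proposes two bins $k',k'+2$. Accept them if the sum of all packets is negative in the first and positive in the second.

Except with probability $2^He^{-6S}\le e^{-2L}$, these full sums have the correct sign in every bin other than $k^*$. The proposal found in Step 1 is then accepted, and every accepted proposal has $k'\le k^*\le k'+2$. Take any accepted proposal, and let $I'$ be the part of $I$ in these three bins. If none is accepted, return any point of $I$.

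**Step 3: the final scan.** If $W>Sb$, then $|I'|\le3W\le\epsilon$, and any point of $I'$ will do. Otherwise return a minimizer over $t\in I'$ of $\sum_{t'\in I',\,t'\le t}Y_{t'}$.

Given $\eta\in I'$, an error $d>\epsilon$ forces $\sum_{\eta<t\le\eta+d}Y_t\le0$ or $\sum_{\eta-d<t\le\eta}Y_t\ge0$. These events do not involve $I'$. By Ville's inequality, their union over $d>\epsilon$ has probability at most $2e^{-\rho\epsilon}\le2e^{-2L}$. All three steps use $O(Sb)$ evaluations. ∎

For the screened version, note that $\epsilon=\tau sL/m\le\tau s/\Theta$ and $2^q\epsilon/3\le\ell_q<2g\epsilon$ for $q<q^*$. When $\Theta_0$ is large, it follows that
$$f\ge\Theta^{-2/3},\qquad\omega\le\frac{g^2s}{\Theta}\le fs\wedge\frac sg,\qquad\beta\le\frac{C(q+1)m}{2^qfgs}\le1,\qquad8g\epsilon\le\tau s\le w.\tag{6}$$

**Lemma C.4 (Voting).** *In the screened version, suppose $\mathcal E(s/g)<1/4$. Fix a block of length $\ell_q$, $q<q^*$, that lies in $I_{i-2}\cup\dots\cup I_{i+2}$ and does not contain $\eta$. The vote on this block is correct with probability at least $1-2e^{-2(q+1)L}$.*

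*Proof.* By symmetry, let the block lie after $\eta$. Then $z_j\sim N(\sqrt{\ell_q/6}\,\delta_j,1)$. The sampling coin, $z_j$, the probe and $\widehat\delta_j$ are independent, and different coordinates are independent. Put $y_j=\sqrt{\omega x_j}=\sqrt g\,|\mathbb Ez_j|$ and $f_j=\mathbb P(|z_j|\ge\sqrt g)$.

**Step 1: selected coordinates.** Always $f_j\ge f$. If $y_j\le1$, the Gaussian Mills ratio bounds give $f_j\le Cf$. If $y_j>1$, then $x_j>1/\omega\ge g/s$, so $x_j$ is counted in $\mathcal E(s/g)<1/4$. There are thus at most $\omega\le fs$ such coordinates, and
$$\sum_{j:\delta_j\ne0}f_j\le Cfs.\tag{7}$$

Ignore the cap for now, and let $\pi_j$ be the probability that $j$ enters the vote. By Lemma A.1b, a coordinate with $\delta_j=0$ survives with probability at most $s/p$. So $\sum_j\pi_j\le C\beta fs$.

The coordinates with $1/(2s)\le x_j<g/(2s)$ have total mass $\mathcal E(s)-\mathcal E(s/g)\ge1/4$. They satisfy $y_j\le1$, and $\pi_j\ge\beta f/2$ by Lemma A.1c.

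**Step 2: the sign of the sum.** Given that $j$ enters, the odds that $z_j$ has the sign of $\delta_j$ are at least $e^{2y_j}$. Also $\widehat\delta_j$ is Gaussian with mean $\delta_j$ and variance $2/r\le\kappa^2/s$. For $\theta\in(0,1/2]$ and $\lambda=\theta\sqrt\omega/\kappa$, this gives
$$\mathbb E\big[e^{-\lambda\widehat\delta_j\mathrm{sign}(z_j)}\mid j\text{ enters}\big]\le e^{\theta^2\omega/(2s)}\,\frac{\cosh((1-\theta)y_j)}{\cosh y_j}\le1+\frac{\theta^2\omega}s-\frac{\theta(y_j^2\wedge1)}6 .$$
The last step uses two elementary bounds. The first is $\log\cosh y-\log\cosh((1-\theta)y)\ge\theta y\tanh(y/2)\ge\theta(y^2\wedge1)/3$. The second is $e^{u-u'}\le1+2u-u'/2$ for $u,u'\in[0,1]$.

By Markov's inequality and Step 1, the sum is nonpositive with probability at most
$$\exp\{C\theta^2\beta f\omega-\theta\beta f\omega/48\}\le e^{-c\beta f\omega},$$
when $\theta$ is a small absolute constant.

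**Step 3: the cap.** Since $L\le s$, each coordinate uses at most $C\tau p$ differences in step 2 of Algorithm 3. A probed coordinate with $\delta_j=0$ uses $O(\tau s)$ in expectation. By (7), the expected total is at most $C\tau p\cdot\beta fs$.

Chernoff's bound for independent bounded variables shows that, for large $C_2$, the cap is reached with probability at most $e^{-\beta fs}\le e^{-\beta f\omega}$. Finally $\beta f\omega=C_1(q+1)L$, and we take $C_1$ large. ∎

*Proof of Proposition C.1.* Recall that $\mathcal E(s)\ge1/2$ and $Am\le s$. In the plain version, Lemma C.2 gives $\rho\ge2L/\epsilon$, and Lemma C.3 applies.

In the screened version, the two calls to Train have $\rho=2L/\epsilon$ and $\rho=2L/(g\epsilon)$. The bad events of these calls and of their searches have total probability at most $16e^{-2L}$. Outside them, either step 1 of Algorithm 4 returns an accurate answer, or $\mathcal E(s/g)<1/4$ and $|\check\eta-\eta|\le g\epsilon$.

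Suppose $\mathcal E(s/g)<1/4$, which is a deterministic condition. For each $q<q^*$, consider the four blocks of the grid $\ell_q\mathbb Z$ that are one or two positions away from the block containing $\eta$. They are deterministic, and by (6) Lemma C.4 applies to them. So all their votes are correct, except with probability $8\sum_{q\ge0}e^{-2(q+1)L}\le9e^{-2L}$.

While the bracket contains $\eta$, each of $B_2,B_3$ either contains $\eta$ or is one of these four blocks. The update then keeps $\eta$ in the bracket, however the block containing $\eta$ is voted. The last bracket has length $2\ell_0\le\epsilon$.

For the time, Lemma C.2 bounds the cost of training. Since $\nu\lceil1/\rho\rceil\lesssim\tau s$, each search costs $O(\tau s\{\log(\Delta/\epsilon)+L\})$. By (6), the caps of the votes sum to at most
$$C\sum_q(q+1)2^{-q}\,\tau pm/g\lesssim\tau pm/g .$$
Computing the $z_j$ at level $q$ has expected cost $O(p+\beta p\ell_q)=O((q+1)\Theta^{2/3}\tau pL/g)$. As $q^*\lesssim\log g$ and $\Theta L\le m$, these costs also sum to $O(\tau pm/g)$. ∎

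## D The lower bound

Let $Q$ be the supremum, over admissible means, of the expected number of entries read.

**Proposition D.1.** *Under the conditions of Theorem 3.5:*

*(i) $Q\ge cT_0$;*

*(ii) if $s\ge20L$, then $Q\ge cT_1$;*

*(iii) if $\Delta\ge12\epsilon$, then $Q\ge cT_2$.*

*Proof of Theorem 3.5.* We have $m\le s$. So $T_1\lesssim T_0$ if $s<20L$. Likewise $T_2\lesssim T_0$ if $\Delta<12\epsilon$. Now apply Proposition D.1. ∎

### D.1 Fundamental lemmas

We may assume that no entry is read twice. We abort the algorithm when it tries to read more than $8Q$ entries. For an admissible mean this has probability at most $1/8$, and the limit $8Q$ now holds for every input.

We also enlarge the transcript. It contains the algorithm's coins, and reading $X_{tj}$ reveals a Brownian path on $[0,1]$ with drift $\mu_{tj}$ that ends at $X_{tj}$.

Take a set of entries with a common mean. Without changing the law of the transcript, we may serve the successive reads from this set by successive increments of one Brownian motion. The number of these reads is a bounded stopping time for that motion, once all other independent randomness is fixed.

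Let $J=\lfloor\bar K/2\rfloor\ge\bar K/3$. Form $J$ consecutive *groups*, each made of $B+2=\lfloor n/(J\Delta)\rfloor\ge4$ blocks of length $\Delta$. Then $JB\ge2n/(5\Delta)$. The mean will be zero except for at most one *bump* per group. A bump is an interval of length at least $\Delta$ within the $B$ interior blocks, on which the mean equals some vector $\theta$. The sequence is admissible if every bump has $\|\theta\|_0\le s$ and $\kappa\le\|\theta\|_2\le2\kappa$.

**Lemma D.2 (Many groups).** *Draw the groups independently as follows. Group $k$ has a fair bit $b_k$ and an independent uniform index $o_k$ in a finite set. Its mean is drawn from a prior $\Pi_0$ if $b_k=0$, and from $\Pi_{o_k}$ if $b_k=1$. Suppose each prior is admissible with probability at least $1-e^{-L}$. Suppose also that, for admissible means, a fixed rule recovers the bits from any $\epsilon$-accurate output.*

*Let $P_{k,0}$ and $P_{k,o}$ be the joint laws of the transcript and the parameters of the other groups, when group $k$ follows $\Pi_0$ and $\Pi_o$ respectively. Let $Q_k$ be the number of reads in group $k$. Then*
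$$\operatorname*{average}_{k,o}\ \mathrm{KL}(P_{k,0}\|P_{k,o})\ge L/4,\qquad\sum_k\mathbb E_{k,0}Q_k\le16Q .$$

*Proof.* The second claim follows from $\mathbb E_{k,0}Q_k\le2\mathbb EQ_k$.

For the first, let $F_k$ be the event that there is no abort, bit $k$ is decoded as 0, and all other bits are decoded correctly. The mean is inadmissible with probability at most $Je^{-L}\le\alpha$, whatever the bits are. So $P_{k,0}(F_k)\ge7/8-2\alpha\ge0.85$.

The events $F_k\cap\{b_k=1\}$ are disjoint. Each implies an inadmissible mean or an inaccurate output, so their probabilities sum to at most $2\alpha$. Hence the average of $P_{k,o}(F_k)$ is at most $4\alpha/J\le12e^{-L}$.

Now use $\mathrm{KL}(P\|P')\ge P(F)\log(1/P'(F))-\log2$ and Jensen's inequality. The average divergence is at least $0.85(L-\log12)-\log2$. This is at least $L/4$, because $L\ge\log200$. ∎

The next lemma shows that one stopping rule cannot be efficient at many scales at once.

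**Lemma D.3 (Many scales).** *Let $S$ be a standard Brownian motion and $N$ a bounded stopping time. For $l\ge1$ put $s_l=2^{-l}s$, $\pi_l=s_l/p$, $a_l^2=2\kappa^2/s_l$ and $\mathcal L^l_t=\exp(a_lS_t-a_l^2t/2)$. Then*
$$\sum_l\mathbb E\big[-\log(1-\pi_l+\pi_l\mathcal L^l_N)\big]\le C\kappa^2\,\mathbb EN/p .$$

*Proof.* Fix $l$ and drop it from the notation. Let $\psi(x)=-\log(1-\pi+\pi x)$, and let $N'$ be the minimum of $N$ and the time at which $S$ hits $1/a$. Up to time $N'$ we have $\mathcal L\le e$. Since $\pi\le1/2$,
$$\psi(\mathcal L_N)-\psi(\mathcal L_{N'})\le\mathbf 1\{N'<N\}\log\frac{1-\pi+\pi e}{1-\pi}\le2e\pi\,\mathbf 1\{N'<N\}.$$
For $y\ge-1/2$ we have $-\log(1+y)\le-y+y^2$. Optional stopping and the Itô isometry then give
$$\mathbb E\psi(\mathcal L_{N'})\le\pi^2\,\mathbb E(\mathcal L_{N'}-1)^2\le e^2\pi^2a^2\,\mathbb EN .$$
Let $S^*=\max_{t\le N}|S_t|$. Since $\pi_la_l^2=2\kappa^2/p$, the sum in the lemma is at most
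$$\frac{2\kappa^2}p\Big\{e^2\,\mathbb EN\sum_l\pi_l+2e\,\mathbb E\sum_la_l^{-2}\mathbf 1\{a_l^{-2}\le S^{*2}\}\Big\}.$$
The first sum is at most 1. The second is geometric, so it is at most $2S^{*2}$. Doob's inequality gives $\mathbb ES^{*2}\le4\mathbb EN$. ∎

The last lemma limits what screening can gain.

**Lemma D.4 (Learning and testing).** *An adaptive rule observes two Brownian motions, one at a time, for a bounded total time $N$. It observes the second for time at most $h$. Let $\zeta$ be a uniform random sign. The two drifts are $(0,0)$ under $P_\emptyset$, $(\zeta a,0)$ under $P_0$, and $(\zeta a,\zeta a)$ under $P_1$. Put $v=a^2h$ and $\phi=a^2\mathbb E_\emptyset N$. For every $G\ge4$, the laws of the observations satisfy*
$$\mathrm{KL}(P_0\|P_1)\le CGv\,\big\{\phi+e^{-G/2}(1\wedge G\phi/v)\big\}.$$

*Proof.* Let $x_t$ and $y_t$ be $a$ times the total increments observed on the first and second motion by time $t$. Let $N'$ be the minimum of $N$ and the first time at which $|x_t|=1$ or $y_t^2=Gv$. On the observations up to $N'$, we have $dP_0/dP_\emptyset\le\cosh x_{N'}\le2$.

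**Step 1: before $N'$.** The posterior mean of $\zeta$ is $\tanh x$ under $P_0$ and $\tanh(x+y)$ under $P_1$. While the first motion is observed, the squared difference of the predicted drifts is at most $a^2y^2\le a^2Gv$. While the second is observed, it is at most $2a^2(x^2+Gv)$. By Girsanov's theorem and Doob's inequality, the divergence up to $N'$ is at most
$$\mathbb E_0\Big[Gva^2N'+v\max_{t\le N'}x_t^2\Big]\le2(Gv\phi+4v\phi).$$

**Step 2: after $N'$.** On $\{N'<N\}$ we reveal $\zeta$, which can only increase the divergence. The conditional divergence of $\zeta$ at time $N'$ is
$$\log\cosh(x+y)-\log\cosh x-y\tanh x\le y^2/2\le Gv/2 .$$
Given $\zeta$, the later observations add at most $a^2h/2=v/2$. By the chain rule, this stage contributes at most $2Gv\,P_\emptyset(N'<N)$.

**Step 3: the exit probability.** First, $P_\emptyset(|x_{N'}|=1)\le\mathbb E_\emptyset x_{N'}^2\le\phi$.

Next let $\lambda=\sqrt{G/v}$ and $\mathcal M=\exp(\lambda y_{N'}-\lambda^2\langle y\rangle_{N'}/2)$. Optional stopping gives
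$$\mathbb E_\emptyset\mathcal M=1,\qquad\mathbb E_\emptyset(\mathcal M-1-\log\mathcal M)=\lambda^2\,\mathbb E_\emptyset\langle y\rangle_{N'}/2\le G\phi/(2v).$$
Both integrands are nonnegative. Since $\langle y\rangle\le v$, on the event $\{y_{N'}=\sqrt{Gv}\}$ we have $\mathcal M\ge e^{G/2}\ge e^2$, and hence $\mathcal M-1-\log\mathcal M\ge\mathcal M/2$. So this event has probability at most $e^{-G/2}(1\wedge G\phi/v)$. The other sign is symmetric. ∎

### D.2 Proof of Proposition D.1

Here $\tau=\kappa^{-2}$.

**Part (i).** Let $\Pi_0$ put no bump in the group. An accurate output has a point in a group exactly when that group has a bump, so the bits can be recovered.

First let $o$ consist of an interior block and a coordinate $j$. Let $\Pi_o$ put the bump $\kappa e_j$ on that block. The divergence is $\kappa^2/2$ times the expected number of reads of that coordinate in that block. Lemma D.2 gives $L/4\le8\kappa^2Q/(JBp)$. This proves (i) when $s<20L$.

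Now suppose $s\ge20L$, and put $\Lambda=\lfloor\log_2(s/(10L))\rfloor\ge1$. Let $o$ consist of an interior block and a scale $l\in[\Lambda]$. Under $\Pi_o$, the bump occupies that block. Its coordinates are independent, equal to $a_l$ with probability $\pi_l$ and to 0 otherwise.

Since $s_l\ge10L$, the support size lies in $[s_l/2,2s_l]$ except with probability $2e^{-s_l/8}\le e^{-L}$. In that case the bump is admissible.

The prior is a product, so
$$\frac{dP_{k,o}}{dP_{k,0}}=\prod_j\big(1-\pi_l+\pi_l\mathcal L^{l,j}_{N_j}\big).$$
Here $N_j$ counts the reads of coordinate $j$ in the block, and $\mathcal L^{l,j}$ is built from their paths. The reference law $P_{k,0}$ does not depend on $l$. So we may apply Lemma D.3 and sum over coordinates, blocks and groups. Lemma D.2 then gives
$$\frac L4\le\frac{C\kappa^2Q}{JB\Lambda p}.$$
As $JB\gtrsim n/\Delta$ and $\Lambda\asymp\log(2+s/L)$, this is (i).

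**Part (ii).** Let $h=\lfloor2\epsilon\rfloor+1$, so that $2\epsilon<h\le3\epsilon\le\Delta$. Let $\pi=s/(2p)$ and $a^2=4\kappa^2/s$. Draw $\theta$ with independent coordinates, equal to $\pm a$ with probability $\pi/2$ each and to 0 otherwise. As in part (i), it is admissible except with probability $e^{-L}$.

Under $\Pi_0$ the bump occupies the first interior block. Under the single alternative $\Pi_1$ it extends over $h$ further rows. An accurate output tells these apart.

The likelihood ratio of $P_{k,0}$ to $P_{k,1}$ is a product over coordinates. Its $j$-th factor depends only on the paths read from coordinate $j$ in the block and in the $h$ extra rows. So the divergence is a sum of $p$ terms.

For the $j$-th term, condition on the coins and on the paths of all other entries. These are independent of $\theta_j$ and of the two sources just named. The algorithm becomes a rule as in Lemma D.4, and the conditional value of the term is
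$$\mathrm{KL}\big((1-\pi)P_\emptyset+\pi P_0\,\big\|\,(1-\pi)P_\emptyset+\pi P_1\big)\le\pi\,\mathrm{KL}(P_0\|P_1),$$
by convexity.

Let $\bar\phi$ be the average of $\phi$ over the conditioning, the coordinates and the groups. It counts reads given $\theta_j=0$, an event of probability at least $1/2$. So Lemma D.2 gives
$$\bar\phi\le32a^2Q/(Jp).\tag{8}$$
The bound in Lemma D.4 is concave in $\phi$, and $p\pi v=2\kappa^2h\le6sL/m$. Combining Lemmas D.2 and D.4, we get for every $G\ge4$
$$1\le CG\,\frac sm\,\big\{\bar\phi+e^{-G/2}(1\wedge G\bar\phi/v)\big\}.$$

We use two values of $G$, with $C'$ a large constant. For $G=C'\log(2+s/m)$ we have $CG(s/m)e^{-G/2}\le1/2$. For $G=C'\log(2+m/L)$ we have $Ge^{-G/2}\le8L/m\le v$. In both cases $\bar\phi\ge cm/(sG)$. Taking the smaller $G$ yields
$$\bar\phi\ge\frac{cm}{s\log(2+\Theta)}.$$
With (8) and $a^2=4\kappa^2/s$, this is (ii).

**Part (iii).** Let $\theta$ have $s$ entries equal to $\kappa/\sqrt s$, and the rest zero. With $h$ as above, let $H=\lfloor\Delta/h\rfloor+1\ge\Delta/(3\epsilon)\ge4$. In group $k$, put this bump on the first interior block and on $b_kh$ further rows. Here the $b_k$ are independent and uniform on $\{0,\dots,H-1\}$.

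The aborted algorithm recovers $(b_1,\dots,b_J)$ with probability at least $3/4$. For each value of this vector, the divergence of the transcript law from its law under the zero mean is at most $8Q\cdot\kappa^2/(2s)$. The same quantity therefore bounds the mutual information. Fano's inequality gives
$$\frac{4Q\kappa^2}s\ge\frac34J\log H-\log2\ge\frac14J\log H\ge\frac18J\log\frac\Delta\epsilon .$$
This is (iii). ∎
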